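\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,microtype,natbib,amsmath,amssymb,amsthm,mathrsfs,hyperref}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\KL}{\mathrm{d}_{\mathsf{KL}}}
\newcommand{\scrF}{\mathscr{F}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\sfY}{\mathsf{Y}}
\newcommand{\sfZ}{\mathsf{Z}}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\past}{past}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Emergence over a finite vocabulary:\\ How many parameters are needed to beat chance?}
\author{Claude}
\date{Autonomous unpublished manuscript}

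\begin{document}
\maketitle

\begin{abstract}
Can the best achievable next-token loss, over a fixed vocabulary and over all architectures, jump at a critical model size? We prove that it does for a basic class of marginally stable state space models. The source has $n$ hidden states, which are moved by $k\geq2$ random permutations and observed through random labels and an arbitrary memoryless channel. Let $d_\star=(k-1)n\log_2 n$. A model whose weights occupy $(1+\e)d_\star$ bits can predict optimally. No model with $(1-\e)d_\star$ bits predicts asymptotically better than the token frequencies do, until its context is long enough to supply the missing bits. The cause is a rigidity theorem: a predictor with any constant advantage over chance and context length $o(d_\star)$ determines the entire hidden dynamics, up to $o(d_\star)$ bits. It follows that tasks competing for capacity are acquired whole and one at a time. By contrast, resetting the state at any constant rate replaces the jump by a power law.
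\end{abstract}

\section{Introduction}

The pre-training loss of a language model improves smoothly with its size \citep{kaplan}, while its performance on individual tasks can stay at chance and then rise abruptly \citep{wei}. It is disputed whether such emergence belongs to the task or to the way performance is scored. \citet{schaeffer} argue that it often disappears under a continuous per-token metric. \citet{michaud} postulate that skills come in discrete units, each of which is either learned or not.

\citet{zmp} propose that emergence be studied as a jump in the approximation error of a hypothesis class, caused by hidden dynamics that do not forget. They consider linear Gaussian systems of spectral radius at least one, and ask for the number of parameters below which the per-token KL risk diverges. Two features separate their setting from language modelling. Their learners are linear filters. More seriously, their notion of emergence needs unbounded tokens. Over a finite vocabulary, uniform guessing already has bounded per-token risk. The question that remains is the following.

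\begin{quote}
\textbf{Q:} \textit{Is there a natural source over a fixed vocabulary for which every model below a critical size has chance-level next-token loss, while a slightly larger model has optimal loss?}
\end{quote}

We study \textbf{Q} for a linear state space model whose transition matrix is selected by an input, as in the architecture of \citet{mamba}. The matrices are permutations, as is standard in the study of state tracking \citep{merrill}. Fix an integer $k\geq 2$, a finite label set $\sfY$, a finite vocabulary $\sfZ$ with $|\sfZ|\geq2$, and a channel $g(z\mid a,y)$ from $[k]\times\sfY$ to $\sfZ$. These stay fixed as the state dimension $n$ grows. Logarithms are in base two.

\begin{assumption}\label{ass:model}
The tokens are generated by
\begin{equation}\label{eq:model}
X_t=A(U_t)X_{t-1},\qquad Y_t=CX_t,\qquad Z_t\sim g(\cdot\mid U_t,Y_t).
\end{equation}
States and labels are identified with basis vectors. The initial state $X_0$ is uniform on $[n]$, and the inputs $U_t$ are independent and uniform on $[k]$. The \emph{machine} $M=(A(1),\dots,A(k),C)$ consists of $k$ permutation matrices and a labelling $C:[n]\to\sfY$. It is drawn once, uniformly at random.
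\end{assumption}

Every product of the matrices $A(a)$ has spectral radius one, and two different states driven by the same inputs never merge. Given $M$, the token process is stationary. Write $\sfP_M^T$ for the law of $Z_{1:T}$, and $\sfP_{M,x}^T$ for that law given $X_0=x$.

We place no restriction on the architecture. A \emph{hypothesis class with $d$ bits} is any set $\scrF$ of at most $2^d$ distributions on $\sfZ^T$, fixed before $M$ is drawn. A network with $p$ trainable weights of $b$ bits each gives such a class with $d=pb$, whatever its depth, its running time and its frozen weights. Some bound on precision is needed at this level of generality, since a single real number can encode $M$. The learner picks its hypothesis with full knowledge of $M$, and incurs
\begin{equation}
\ell_T(\scrF,M)\triangleq\min_{\sfQ\in\scrF}\KL(\sfP_M^T\|\sfQ).
\end{equation}
This is the excess cross-entropy of next-token prediction, summed over $T$ positions.

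Chance level is set by the token frequencies
\begin{equation}
\nu(z)\triangleq\frac{1}{k|\sfY|}\sum_{a,y}g(z\mid a,y),
\qquad\text{whose risk is}\qquad
\Delta_T(M)\triangleq\KL(\sfP_M^T\|\nu^T).
\end{equation}
Here $\nu^T$ is the product measure. We discard tokens with $\nu(z)=0$ and put $\kappa=\max_z\log(1/\nu(z))$, so that $\kappa\geq\log|\sfZ|\geq1$. Two examples show that there can be much to gain over chance. Both follow by bounding the entropy of $Z_{1:T}$ by that of $(X_0,U_{1:T})$.
\begin{itemize}
\item \emph{State tracking.} Take $\sfY=\{0,1\}$ and $Z_t=(U_t,Y_t)$. Then $T-\log n\leq\Delta_T\leq T$. For $k=2$ the vocabulary has four tokens.
\item \emph{Sparse hidden Markov models.} Take $Z_t=Y_t$ with $|\sfY|>k$, so that the inputs are hidden too. Then $\Delta_T\geq T\log(|\sfY|/k)-\log n$.
\end{itemize}

Up to a renaming of its states, a machine takes about
\begin{equation}
d_\star\triangleq(k-1)\,n\log n
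\end{equation}
bits to write down. Our question now becomes concrete.

\begin{quote}
\textbf{Q':} \textit{How much of the risk $\Delta_T$ can be removed with $0.99\,d_\star$ bits?}
\end{quote}

Counting machines does not answer \textbf{Q'}. It leaves open that half of the bits buy half of the improvement, as they do when independent facts are memorized. Nor is it enough to say that errors compound along a trajectory. The learner is shown the true token after every prediction and can use it to recover. It also need not store transitions at all, and may keep a hash, a smaller machine, or any other summary of $M$.

\section{Contribution}

The answer to \textbf{Q'} is that asymptotically none of the risk can be removed, unless the sequence is long enough to reveal the missing bits.

\begin{theorem*}[Informal version of Theorem \ref{thm:main}]
For every $k\geq2$ and every channel, if $d/d_\star$ stays away from one, the smallest risk attainable with $d$ bits is
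\[
\min\{\Delta_T,\ (d_\star-d)_+\}\pm o(T).
\]
In particular, for $1\ll T\ll d_\star$ the per-token risk is a step function of model size. It is at chance below $d_\star$ and vanishes above $d_\star$.
\end{theorem*}

This follows from a statement about a single predictor.

\begin{theorem*}[Informal version of Theorem \ref{thm:rigid}]
A predictor with context length $o(d_\star)$ that beats chance by any fixed margin on a typical machine contains that machine. From the predictor and $o(d_\star)$ further bits, one can recover $M$ up to a renaming of states.
\end{theorem*}

We then identify two ways in which smooth scaling laws arise from the same model.

\begin{theorem*}[Informal version of Theorem \ref{thm:many} and Proposition \ref{prop:reset}]
When several state tracking tasks share $d$ bits, at most $d/d_\star$ of them can be predicted better than chance, and the optimal allocation learns the most frequent ones completely. When the state of a single task is reset with probability $1-\rho$ per step, the threshold disappears and the per-token risk decays as $d^{-\log(1/\rho)/\log k}$.
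\end{theorem*}

\begin{remark}
The closest lower bounds concern other regimes or other resources. \citet{ravfogel} use counting to bound the size of transformers that solve multi-hop recall. \citet{ergen} studies the storage needed for small excess loss on finite-order Markov sources. \citet{sharan}, \citet{han} and \citet{park} study context length and sample size for hidden Markov models. \citet{giapitzakis} prove statistical query hardness for random permutation automata over a growing alphabet. All-or-nothing transitions in the amount of data are known in sparse estimation \citep{reeves,nilesweed}. We know of no earlier sharp threshold in model size for predicting a hidden-state source better than chance.
\end{remark}

\section{Emergence in the Next-Token Loss}

All limits are taken as $n\to\infty$. Put $\bar d=\lceil d_\star+n\log|\sfY|\rceil=(1+o(1))d_\star$.

\begin{theorem}\label{thm:main}
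Let Assumption \ref{ass:model} hold, and let $d\geq0$ and $T\geq1$ be integers that depend arbitrarily on $n$.
\begin{enumerate}
\item For every fixed $\e>0$ and every hypothesis class $\scrF$ with $d$ bits, with probability tending to one,
\begin{equation}\label{eq:lower}
\ell_T(\scrF,M)\geq\min\{\Delta_T(M),\ (1-\e)d_\star-d\}-\e T.
\end{equation}
\item There is a hypothesis class $\scrF$ with $d$ bits such that, with probability tending to one,
\begin{equation}\label{eq:upper}
\ell_T(\scrF,M)\leq\min\{\Delta_T(M),\ (\bar d-d)_+\}+1.
\end{equation}
\end{enumerate}
\end{theorem}

Consider state tracking with $\log n\ll T\ll d_\star$. With $0.99\,d_\star$ bits, every model loses $1-o(1)$ bits per label, as a coin toss does. With $1.01\,d_\star$ bits the loss is $o(1)$. The theorem also covers in-context learning. For $T$ of order $d_\star$, the optimal risk grows by one bit per token until $d+T$ reaches $d_\star$, and then stops growing to first order. A token of context is thus worth one bit of weights, and neither helps until their sum reaches the threshold.

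The lower bound rests on the next result, which we prove in Section \ref{sec:rigid}. A \emph{predictor with context $h$} is a conditional distribution $q(z_{h+1}\mid z_{1:h})$. Its advantage over chance on the machine $M$ is
\begin{equation}
\gain(q,M)\triangleq\E_M\log\frac{q(Z_{h+1}\mid Z_{1:h})}{\nu(Z_{h+1})}.
\end{equation}

\begin{theorem}\label{thm:rigid}
For every $\gamma>0$ there is a set $\mathcal T_n$ of machines, with probability tending to one, such that the following holds. For every $h\leq n\log^2n$, every predictor $q$ with context $h$ and every $R\geq0$,
\begin{equation}\label{eq:rigid}
\log\bigl|\{M\in\mathcal T_n:\ \gain(q,M)\geq\gamma,\ \Delta_h(M)\leq R\}\bigr|\leq R+(1+o(1))\,n\log n.
\end{equation}
The $o(1)$ term is uniform in $h$, $q$ and $R$. The set $\mathcal T_n$ is closed under renaming of states, and the permutations of each of its members act transitively.
\end{theorem}

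The term $n\log n$ only accounts for the names of the states. Indeed, a renaming that fixes a transitive machine commutes with its permutations, and so is determined by the image of one state. Each such machine therefore has at least $(n-1)!$ distinct renamings, all with the same token law. Up to renaming, \eqref{eq:rigid} leaves only $2^{R+o(d_\star)}$ machines out of $2^{(1+o(1))d_\star}$. One may always take $R=\kappa h$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the first part, let $R=(1-\e)d_\star-d$. If $R<0$ or $T>n\log^2 n$, the right side of \eqref{eq:lower} is negative for large $n$. Assume therefore that neither holds.

Each $\sfQ\in\scrF$ has $T$ conditionals $\sfQ(z_{h+1}\mid z_{1:h})$, $0\leq h<T$, defined arbitrarily on null contexts. Apply Theorem \ref{thm:rigid} with $\gamma=\e$ to all of them. There are at least $(n!)^k$ machines. Hence the probability that $M\in\mathcal T_n$ and that some conditional with $\Delta_h(M)\leq R$ has gain at least $\e$ is at most
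\[
T\,2^d\,2^{R+(1+o(1))n\log n}\,(n!)^{-k}=2^{-\e d_\star+o(d_\star)}.
\]
Take $M\in\mathcal T_n$ outside this event. Let $T'$ be the first $t\leq T$ with $\Delta_t(M)>R$, and let $T'=T$ if there is none. For every $\sfQ\in\scrF$, each of the first $T'$ conditionals has gain below $\e$. By data processing and the chain rule,
\[
\KL(\sfP_M^T\|\sfQ)\geq\Delta_{T'}(M)-\e T'\geq\min\{\Delta_T(M),R\}-\e T.
\]

For the second part, note that the transitive machines have at most $(n!)^k|\sfY|^n/(n-1)!\leq2^{\bar d}$ distinct token laws. Divide these laws into at most $2^d$ groups of size at most $2^{(\bar d-d)_+}$. For each group, include in $\scrF$ the mixture that gives weight $1/2$ to $\nu^T$ and spreads the remaining weight evenly over the group. The mixture for the group of $M$ dominates both $\nu^T/2$ and $2^{-1-(\bar d-d)_+}\sfP_M^T$. This gives \eqref{eq:upper}.
\end{proof}

\section{Weak Predictors and the Recovery of Hidden Dynamics}\label{sec:rigid}

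We prove Theorem \ref{thm:rigid} by compressing the machines on which $q$ succeeds. The predictor sees only tokens, so we must first connect it to states. We mark a sparse set of states as landmarks, and record a few token histories that end at each of them. Fed with these histories, the predictor yields a small set of likely futures for the states downstream of the landmark. Few states are compatible with any one small set of futures. This should narrow the target of a transition from $n$ candidates to $n^{o(1)}$.

The difficulty is that the decoder does not know the machine, and so cannot test compatibility directly. It can only compare two imperfect forecasts for the same state, reached along two different routes. Both forecasts may beat chance and still have little overlap. We force them to overlap by revealing more about the machine in rounds, until a further round no longer improves the forecasts. This step adapts the pinning idea of \citet{montanari} and \citet{raghavendra}. Bounding advice by compression follows \citet{gennaro}, and recognizing the states of a random automaton by their futures is classical \citep{freund}.

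For a word $u$ over $[k]$, write $xu$ for the state reached from $x$ by reading $u$, and $xu^{-1}$ for the unique state from which $u$ leads to $x$. Set
\[
m=\lfloor\sqrt{\log n}\rfloor,\qquad L=20\lceil\log n\rceil,\qquad s_n=2^{(\log n)^{2/3}},\qquad \bar A=\frac1k\sum_{a}A(a).
\]
A state $x$ is \emph{tree-like} if the states $xu$, $|u|\leq m$, are distinct and the states $xu^{-1}$, $|u|\leq m$, are distinct. For $\alpha\in(0,1)$ put $\eta=\alpha/(10\kappa)$. We call a machine \emph{$\alpha$-typical} if it has the following three properties.
\begin{enumerate}
\item[(T1)] At most $s_n$ states fail to be tree-like.
\item[(T2)] For all $t\geq0$, the operator norm of $\bar A^t$ on $\mathbf 1^\perp$ is at most $2^{-\lfloor t/10\rfloor}$.
\item[(T3)] For every $\Lambda\subseteq\sfZ^m$ with $\nu^m(\Lambda)\leq2^{-\alpha m}$, at most $2s_n$ states $x$ have $\sfP^m_{M,x}(\Lambda)\geq2^{-\eta m}$.
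\end{enumerate}
By Lemma \ref{lem:typical}, a random machine is $\alpha$-typical with probability tending to one. Nothing else about the distribution of $M$ is used in this section.

We first treat sequences of logarithmic length. A \emph{score} is a sequence of functions $f_t:\sfZ^t\to[-1,1]$ such that $\sum_z\nu(z)f_t(z_{1:t-1},z)=0$ for all $z_{1:t-1}$. Fix $\beta\in(0,1)$ and let $\alpha=\beta^2/32$. For a score $f$ and a state $x_0$, define
\begin{equation}\label{eq:G}
\mathcal G(f,x_0)\triangleq\Bigl\{M\text{ $\alpha$-typical}:\ \frac1L\sum_{t=L+1}^{2L}\E_{M,x_0}f_t(Z_{1:t})\geq\beta\Bigr\}.
\end{equation}
All estimates below are uniform in $f$ and $x_0$. The first one converts an advantage on average into an advantage at nearly every state.

\begin{lemma}\label{lem:lists}
For every $\delta>0$ there is a constant $B$, not depending on $r$, such that the following holds for every fixed $r\geq1$ and all large $n$. Given $f$ and $x_0$, there is a collection $\mathscr L_r$ of at most $n^B$ subsets of $\sfZ^m$, each of $\nu^m$-measure at most $2^{-\alpha m}$. For every $M\in\mathcal G(f,x_0)$ one can assign to each state $x$ a set $\Lambda_{M,r}(x)\in\mathscr L_r$ so that
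\begin{equation}\label{eq:lists}
\sfP^m_{M,xv}\bigl(\Lambda_{M,r}(x)\bigr)\geq\beta/8
\end{equation}
for all but a fraction $\delta$ of the pairs $(x,v)\in[n]\times[k]^r$.
\end{lemma}

\begin{proof}
Let $G_t=m^{-1}\sum_{j=1}^m f_{t+r+j}$, which is a function of the first $t+r+m$ tokens. For a token string $\xi$ of length $t\leq2L$, define
\[
\Lambda(\xi)=\{z\in\sfZ^m:\ G_t(\xi,z',z)\geq\beta/4\text{ for some }z'\in\sfZ^r\}.
\]
For fixed $\xi$ and $z'$, and for $z\sim\nu^m$, the summands of $G_t$ are martingale differences bounded by one. Azuma's inequality gives $\nu^m(\Lambda(\xi))\leq|\sfZ|^re^{-\alpha m}$. Choose $K$ with $(1-\beta/8)^K\leq\delta/2$, and let $\mathscr L_r$ consist of all unions of $K$ sets $\Lambda(\xi)$. There are at most $|\sfZ|^{(2L+1)K}\leq n^B$ of them, and each has measure at most $2^{-\alpha m}$ for large $n$.

Now run $M\in\mathcal G(f,x_0)$ from $x_0$, and let $\tau$ be independent and uniform on $\{L+1,\dots,2L\}$. Shifting $\tau$ by $j$ changes its law by at most $j/L$ in total variation. Since $m=o(L)$, we have $\E G_\tau\geq\beta-o(1)$. By (T2), $|\Pp(X_t=x)-1/n|\leq n^{-2}$ for all $x$ and all $t\geq L$.

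Call $(x,v)$ \emph{bad} if $\E[G_\tau\mid X_\tau=x,\ U_{\tau+1:\tau+r}=v]<\beta/2$. Let $\lambda$ be the fraction of bad pairs, and let $\psi_t$ indicate that $(X_t,U_{t+1:t+r})$ is bad. By definition,
\begin{equation}\label{eq:bad}
\E[G_\tau\psi_\tau]\leq\lambda\beta/2+o(1).
\end{equation}
Put $w=\lfloor\sqrt m\rfloor$. Since $|G_{t+j}-G_t|\leq2j/m$, we have, uniformly in $0\leq j<w$,
\[
\E[G_\tau\psi_\tau]=\E[G_{\tau+j}\psi_{\tau+j}]+o(1)=\E[G_\tau\psi_{\tau+j}]+o(1).
\]
From a uniform initial state, $\E\psi_j=\lambda$, and (T2) gives $|\mathrm{Cov}(\psi_0,\psi_j)|\leq2^{-\lfloor(j-r)/10\rfloor}$ for $j\geq r$. As $X_\tau$ is nearly uniform, it follows that $\E|w^{-1}\sum_{j<w}\psi_{\tau+j}-\lambda|=o(1)$. Averaging over $j$ yields $\E[G_\tau\psi_\tau]\geq\lambda\beta-o(1)$. Comparison with \eqref{eq:bad} shows that $\lambda=o(1)$.

Suppose that $(x,v)$ is not bad. Conditionally on $X_\tau=x$ and $U_{\tau+1:\tau+r}=v$, we then have $G_\tau\geq\beta/4$ with probability at least $\beta/4$. Under this conditioning, the law of $\xi=Z_{1:\tau}$ does not depend on $v$. The block $Z_{\tau+r+1:\tau+r+m}$ is independent of $\xi$ and has law $\sfP^m_{M,xv}$. Hence $\E_\xi\,\sfP^m_{M,xv}(\Lambda(\xi))\geq\beta/4$, and so $\sfP^m_{M,xv}(\Lambda(\xi))\geq\beta/8$ with probability at least $\beta/8$.

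For each $x$, draw $K$ independent copies of $\xi$ given $X_\tau=x$, and let $\Lambda_{M,r}(x)$ be the union of their sets. The expected fraction of pairs that violate \eqref{eq:lists} is at most $\lambda+\delta/2\leq\delta$. Some realization of the draws is therefore as required.
\end{proof}

We now come to the main step.

\begin{proposition}\label{prop:count}
For every fixed $\beta\in(0,1)$, we have $\log|\mathcal G(f,x_0)|\leq(1+o(1))\,n\log n$.
\end{proposition}

\begin{proof}
We may assume that $\mathcal G=\mathcal G(f,x_0)$ is nonempty. In this proof $M$ is uniform on $\mathcal G$, so our task is to bound the entropy $H(M)$. Fix an integer $J\geq2$, put $\delta=1/J$, and take $B$ from Lemma \ref{lem:lists}. Choose an integer $r_1$ so large that
\begin{equation}\label{eq:spacing}
J\delta^{-2}k^{-r_1}(k^2+B)\leq\delta,
\end{equation}
and let $r_i=ir_1$ for $0\leq i\leq J$. None of these numbers depends on $n$. Define
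\[
\past_i(x)=(xu^{-1})_{|u|\leq r_i+1},
\]
a tuple of at most $k^{r_i+2}$ states that includes $x$ itself.

\smallskip
\emph{First, we reveal a little about the machine.} For $1\leq i\leq J$, form a set $D_i$ of \emph{landmarks} by including each state with probability $p_i=\delta^{-2}k^{-r_i}$. These choices are independent of each other and of $M$. Let $\Theta_0$ be empty and let
\[
\Theta_i=\Bigl(\Theta_{i-1},\ D_i,\ \bigl(\past_{i-1}(x),\,\Lambda_{M,r_i+1}(x)\bigr)_{x\in D_i}\Bigr).
\]
By \eqref{eq:spacing},
\begin{equation}\label{eq:cost}
H(\Theta_J)\leq\sum_{i=1}^J\Bigl(n+p_in\,(k^{r_{i-1}+2}+B)\log n\Bigr)\leq Jn+\delta n\log n.
\end{equation}

Let $S$ be a uniform state and $a$ a uniform letter, independent of each other and of the above, and let $S'=Sa$. Since each letter acts by a permutation, $(S',a)$ is also uniform and independent of $(M,\Theta_J)$. Let $\zeta$ have conditional law $\sfP^m_{M,S'}$ given all other variables. The quantities
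\[
\Phi_i=H\bigl(\zeta\mid\Theta_i,\past_i(S')\bigr)
\]
lie in $[0,\kappa m]$. Consequently some $i\in[J]$ satisfies
\begin{equation}\label{eq:saturate}
\Phi_{i-1}-\Phi_i\leq\delta\kappa m.
\end{equation}
Fix this $i$ and abbreviate $\Theta=\Theta_i$, $D=D_i$ and $r=r_i$. For $x\in D$, write $\Lambda_x=\Lambda_{M,r+1}(x)$. This set is recorded in $\Theta$.

\smallskip
\emph{Second, we name the states.} A \emph{name} of a state $y$ is a pair $(x,v)\in D\times[k]^r$ with $xv=y$. Let $N(y)$ be the number of names of $y$. Using independent coins, choose one of them uniformly and call it $\omega(y)$. Put $\omega(y)=\bot$ if $N(y)=0$.

We compare the name of a uniform state with a simpler law. Let $\widehat\Pp$ be the law of a triple $(M,\Theta,\omega)$ that gives mass $\Pp(M,\Theta)\,\delta^2/n$ to each $\omega\in D\times[k]^r$. It is a probability law because $\E|D|\,k^r=n\delta^{-2}$. It has two properties.
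\begin{enumerate}
\item[(i)] Under $\widehat\Pp$, the law of $M$ given $(\Theta,\omega)$ is the ordinary posterior of $M$ given $\Theta$. This is because the weight of $\omega$ depends only on $\Theta$.
\item[(ii)] Under $\widehat\Pp$, the name $\omega$ is uniform on $[n]\times[k]^r$ and independent of $(M,\Theta_{i-1})$. This follows by summing over $D$, which contains any given state with probability $p_i$.
\end{enumerate}
The actual law of $(M,\Theta,\omega(S))$ gives mass $\Pp(M,\Theta)/(nN(y))$ to each name of $y$. Its $\ell^1$ distance from $\widehat\Pp$, including the mass on $\bot$, is therefore $n^{-1}\sum_y\E|1-\delta^2N(y)|$. Given $M$, if $y$ is tree-like then $N(y)$ is binomial with mean $\delta^{-2}$, and its term is at most $\delta$. Every other term is at most $2$. By (T1), for large $n$,
\begin{equation}\label{eq:tv}
\mathrm d_{\mathsf{TV}}\bigl(\mathrm{Law}(M,\Theta,\omega(S)),\ \widehat\Pp\bigr)\leq\delta.
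\end{equation}
The same holds with $S'$ in place of $S$.

\smallskip
\emph{Third, we show that a second route to a state barely changes its forecast.} For $\omega=(x,v)\in D\times[k]^r$, define the forecast
\[
\mu_\omega=\E\bigl[\sfP^m_{M,xv}\mid\Theta\bigr].
\]
Extend $\widehat\Pp$ by drawing $\zeta\sim\sfP^m_{M,xv}$, and use hats for expectations and entropies under this law. Then
\begin{equation}\label{eq:propagate}
\widehat\E[-\log\mu_\omega(\zeta)]=\widehat H(\zeta\mid\Theta,\omega)\leq\widehat H\bigl(\zeta\mid\Theta_{i-1},\past_{i-1}(x)\bigr)\leq\Phi_{i-1}+\kappa r.
\end{equation}
The equality is (i). The first inequality holds because $\Theta$ records $\past_{i-1}(x)$. For the second, (ii) shows that $x$ is uniform and independent of $(M,\Theta_{i-1})$, and that $\zeta$ is distributed as the last $m$ of $m+r$ tokens generated from $x$. The first $m$ of these tokens have conditional entropy $\Phi_{i-1}$, and the other $r$ add at most $\kappa r$.

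Put $\tilde\mu_\omega=(\mu_\omega+\nu^m)/2$ and $\tilde\mu_\bot=\nu^m$. Since $0\leq-\log\tilde\mu_\omega\leq\kappa m+1$, we can use \eqref{eq:tv} to transfer \eqref{eq:propagate} to the actual law:
\[
\E\bigl[-\log\tilde\mu_{\omega(S')}(\zeta)\bigr]\leq\Phi_{i-1}+\delta\kappa m+O(1).
\]
Let $\Xi=(\Theta,\omega(S),\omega(S'))$. We have $Sv^{-1}=S'(va)^{-1}$ for every $v\in[k]^r$. Both names can thus be generated from $D$, $\past_i(S')$, the letter $a$ and independent coins. They are therefore independent of $\zeta$ given $(\Theta,\past_i(S'))$, and so $H(\zeta\mid\Xi)\geq\Phi_i$. Subtracting this from the last display and using \eqref{eq:saturate} gives
\begin{equation}\label{eq:agree}
\E\,\KL\bigl(\mathrm{Law}(\zeta\mid\Xi)\,\big\|\,\tilde\mu_{\omega(S')}\bigr)\leq2\delta\kappa m+O(1).
\end{equation}

\smallskip
\emph{Fourth, we list the candidates for each transition.} For $x\in D$, let
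\[
\mathcal C(x)=\{\omega\in D\times[k]^r:\ \mu_\omega(\Lambda_x)\geq2^{1-\eta m}\}.
\]
Given $\Theta$, both $\Lambda_x$ and $\mathcal C(x)$ are fixed. Every machine in $\mathcal G$ satisfies (T3), and a state has at most $k^r$ names. Averaging over the posterior of $M$, we find that
\[
2^{1-\eta m}|\mathcal C(x)|\leq\sum_{\omega\in\mathcal C(x)}\mu_\omega(\Lambda_x)\leq2^{-\eta m}|\mathcal C(x)|+2k^rs_n.
\]
Hence
\begin{equation}\label{eq:short}
|\mathcal C(x)|\leq2^{1+\eta m}k^rs_n=n^{o(1)}.
\end{equation}

Say that the transition $(S,a)$ is \emph{listed} if $S$ has a name $\omega(S)=(x,v)$ and $\omega(S')\in\mathcal C(x)$. Let $\mathcal E$ be the event that both names exist but the transition is not listed. Both $\mathcal E$ and $\Lambda_x$ are functions of $\Xi$. Since $\eta\leq\alpha$, on $\mathcal E$ we have $\tilde\mu_{\omega(S')}(\Lambda_x)\leq2^{1-\eta m}$. Any distributions $\sfP,\sfQ$ and any set $\Lambda$ satisfy $\KL(\sfP\|\sfQ)\geq\sfP(\Lambda)\log(1/\sfQ(\Lambda))-1$. Thus \eqref{eq:agree} implies that
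\begin{equation}\label{eq:missupper}
(\eta m-1)\,\Pp(\mathcal E,\ \zeta\in\Lambda_x)\leq2\delta\kappa m+O(1).
\end{equation}

On the other hand, combine (ii) and \eqref{eq:tv} with Lemma \ref{lem:lists}, applied to the word $va$. Outside an event of probability $2\delta$, the name $\omega(S)=(x,v)$ exists and $S'=xva$ satisfies $\sfP^m_{M,S'}(\Lambda_x)\geq\beta/8$. Therefore
\begin{equation}\label{eq:misslower}
\Pp(\mathcal E,\ \zeta\in\Lambda_x)=\E\bigl[\mathbf 1_{\mathcal E}\,\sfP^m_{M,S'}(\Lambda_x)\bigr]\geq\frac\beta8\bigl(\Pp(\mathcal E)-2\delta\bigr).
\end{equation}
By \eqref{eq:tv}, each of the two names is missing with probability at most $\delta$. Together with \eqref{eq:missupper} and \eqref{eq:misslower}, this shows that the expected fraction of unlisted transitions is at most $c\delta+o(1)$, where $c=4+16\kappa/(\beta\eta)$ does not depend on $\delta$.

\smallskip
\emph{Finally, we encode $M$ for a decoder who knows $\mathcal G$ and $\Theta$.} Send the labelling $C$ and the names $\omega(1),\dots,\omega(n)$. This takes $n\log n+O(n)$ bits. For each of the $kn$ transitions $(y,a)$, send one bit saying whether it is listed. If it is, send the position of $\omega(ya)$ in $\mathcal C(x)$, where $x$ is the landmark of $\omega(y)$. By \eqref{eq:short} this takes $o(\log n)$ bits, and it identifies $ya$ because distinct states have distinct names. Otherwise send $ya$ in $\lceil\log n\rceil$ bits.

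This prefix-free message determines $M$, so its expected length bounds $H(M\mid\Theta)$. With \eqref{eq:cost},
\[
\log|\mathcal G|=H(M)\leq H(\Theta)+H(M\mid\Theta)\leq\bigl(1+\delta+kc\delta+o(1)\bigr)n\log n.
\]
Since $\delta=1/J$ can be taken arbitrarily small, the proposition follows.
\end{proof}

It remains to allow long contexts. We treat the distant past as a prompt that selects a score, and charge for the information it carries.

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
We may assume that $\gamma\leq1$. Let $\beta=2^{-\kappa-1}\gamma\ln2$ and $\alpha=\beta^2/32$, and let $\mathcal T_n$ be the set of $\alpha$-typical machines. It is closed under renaming, and (T2) implies transitivity. Define
\[
F(z_{1:h+1})=2^{-\kappa}\left(\frac{q(z_{h+1}\mid z_{1:h})}{\nu(z_{h+1})}-1\right)\in[-1,1].
\]
For $\xi\in\sfZ^h$, let $f^\xi_t(z_{1:t})$ be $F$ applied to the last $h+1$ tokens of $(\xi,z_{1:t})$. Then $f^\xi$ is a score.

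Let $\mathcal M$ be the set counted in \eqref{eq:rigid}, and fix $M\in\mathcal M$. Since $\ln u\leq u-1$, we have $\E_MF\geq2\beta$. Evaluate the average in \eqref{eq:G} at the random pair $(f,x_0)=(f^{Z_{1:h}},X_h)$. By stationarity and the Markov property, its mean is $\E_MF$. As it is at most one, $M\in\mathcal G(f^{Z_{1:h}},X_h)$ with probability at least $\beta$.

By Lemma \ref{lem:density}, $\sfP^h_M(Z_{1:h})\leq2^{R+n}\nu^h(Z_{1:h})$ with probability $1-o(1)$. For large $n$, a change of measure gives
\[
\nu^h\bigl\{\xi:\ M\in\mathcal G(f^\xi,x)\text{ for some }x\bigr\}\geq\beta\,2^{-R-n-1}.
\]
Summing over $M\in\mathcal M$, we obtain $|\mathcal M|\,\beta\,2^{-R-n-1}\leq n\max_{\xi,x}|\mathcal G(f^\xi,x)|$. Proposition \ref{prop:count} completes the proof.
\end{proof}

\section{Smooth Scaling and the Role of Forgetting}

We now restrict to state tracking and ask how the threshold relates to smooth scaling laws. Suppose first that a corpus mixes independent machines $M_1,M_2,\dots$ with fixed frequencies $w_1\geq w_2\geq\cdots$ that sum to one. The model is told which task it faces. A hypothesis is then a sequence $\sfQ=(\sfQ_1,\sfQ_2,\dots)$, and a class with $d$ bits is any set of at most $2^d$ such sequences. Weights may be shared between tasks in any way.

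\begin{theorem}\label{thm:many}
Suppose that $T/\log n\to\infty$, that $T=o(d_\star)$, and that $d/d_\star\to b$, where $b>0$ is not an integer.
\begin{enumerate}
\item Fix $J$, $\e>0$ and any class with $d$ bits. With probability tending to one, no hypothesis in the class has $T^{-1}\KL(\sfP^T_{M_j}\|\sfQ_j)\leq1-\e$ for more than $\lfloor b\rfloor$ indices $j\leq J$.
\item The smallest value of $T^{-1}\sum_jw_j\KL(\sfP^T_{M_j}\|\sfQ_j)$ over such a class is at least $\sum_{j>b}w_j-o(1)$ in probability, and some class attains this limit.
\end{enumerate}
\end{theorem}

For $w_j\propto j^{-1-\sigma}$ and large $b$, the corpus risk is of order $(d/d_\star)^{-\sigma}$, although each task is learned at a single jump. This calculation is due to \citet{michaud}, who take the indivisibility of skills as a hypothesis. For the present tasks, the first part of the theorem proves it.

\begin{proof}
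Recall that $T-\log n\leq\Delta_T\leq T$. If $\KL(\sfP^T_{M_j}\|\sfQ_j)\leq(1-\e)T$ and $n$ is large, then one of the $T$ conditionals of $\sfQ_j$ has gain at least $\e/2$. Apply Theorem \ref{thm:rigid} with $R=T$. For a fixed $\sfQ_j$, the probability that this happens with $M_j\in\mathcal T_n$ is at most $2^{-(1-o(1))d_\star}$. The machines are independent. A union bound over hypotheses and subsets of $[J]$ bounds the probability of failure in the first part by
\[
2^{d+J}\,2^{-(1-o(1))(\lfloor b\rfloor+1)d_\star}+J\,\Pp(M_1\notin\mathcal T_n)=o(1).
\]
The corpus risk is then at least $(1-\e)\sum_{b<j\leq J}w_j$. Letting $\e\to0$ and $J\to\infty$ gives the lower bound. To attain it, store the token laws of the first $\lfloor b\rfloor$ machines in $\bar d$ bits each, and use $\nu^T$ for the rest.
\end{proof}

Next we remove the marginal stability from a single task. Fix $\rho\in(0,1)$ and start from $X_0=1$. At each step, with probability $1-\rho$, the input is a delimiter. The delimiter is emitted as the token and returns the state to $1$. Otherwise the step is as before. Two different states driven by the same inputs now stay apart for $t$ steps with probability $\rho^t$.

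\begin{proposition}\label{prop:reset}
Let $\sigma=\log(1/\rho)/\log k$. Suppose that $k\leq d\leq n^{1/3}$ and $2\log_k(4kd)\leq T\leq d$. For large $n$, with constants depending only on $k$ and $\rho$,
\begin{equation}
\inf_{|\scrF|\leq2^d}T^{-1}\,\E\,\ell_T(\scrF,M)\asymp d^{-\sigma}.
\end{equation}
\end{proposition}

The risk now becomes small long before $d$ reaches $d_\star$. Forgetting splits the task into separate facts with power-law frequencies, much as in the model of \citet{hutter}. The exponent $\sigma$ tends to zero as $\rho\to1$.

\begin{proof}
For the upper bound, let $j$ be the largest integer with $k^{j+1}\leq d$. Store the label of the state $1u$ for every word with $1\leq|u|\leq j$. Use the true law for the inputs. Predict the label exactly within $j$ steps of the start or of the last delimiter, and by a fair coin otherwise. The risk per token is at most $\rho^{j+1}\leq\rho^{-1}d^{-\sigma}$.

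For the lower bound, let $j$ be the smallest integer with $k^j\geq4d$, so that $j\leq T/2$. Exposing transitions one at a time shows that the $O(d)$ states $1u$, $|u|\leq j$, are distinct with probability $1-O(d^2/n)$. Condition on permutations with this property, and on the labels of the states $1u$ with $|u|<j$. The $k^j$ labels at depth $j$ are then independent fair bits.

Fix $t$ with $j<t\leq T$. With probability $(1-\rho)\rho^j$, the last delimiter up to time $t$ occurs at time $t-j$. Condition on this event and on the inputs before that delimiter. The index of the best hypothesis and the labels emitted before the delimiter take at most $d+T\leq2d$ bits. The word $u$ read since the delimiter is uniform, and is independent of these bits and of $M$. The intermediate labels are determined by $u$. By subadditivity of entropy, the conditional entropy of $Y_t$ given the hypothesis, $Z_{1:t-1}$ and $U_t$ is at least $1-2d/k^j\geq1/2$.

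Given $M$ and the inputs, $Y_t$ is deterministic, so this entropy is a lower bound on its contribution to the risk. Summing over $t$ gives
\[
\E\,\ell_T(\scrF,M)\geq(1-o(1))\,\frac T4\,(1-\rho)\rho^j\geq(1-o(1))\,\frac T4\,(1-\rho)(4kd)^{-\sigma}.\qedhere
\]
\end{proof}

\section{Discussion}

For random permutation machines, emergence is a property of the task. It appears in the cross-entropy, so it is not an effect of the metric in the sense of \citet{schaeffer}, and no choice of architecture or training method lowers the threshold. The result complements the theory of \citet{arora}, which derives the emergence of skills from an assumed scaling law. It also suggests an experiment. \citet{allenzhu} measure the number of bits that trained networks store per parameter. Dividing $d_\star$ by that number predicts a size below which such networks stay at chance on \eqref{eq:model}, for large $n$.

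Our results refine the hypothesis of \citet{zmp} that emergence is caused by a lack of ergodicity. Marginal stability does matter, since Proposition \ref{prop:reset} shows that resets at any constant rate remove the threshold. Non-ergodicity in the probabilistic sense is not needed. By (T2), our token processes are stationary and mix in $O(\log n)$ steps, and Lemma \ref{lem:lists} uses this mixing. It prevents a learner from being right on one part of the state space and ignorant of the rest. A corpus that splits into separate components can be learned in pieces, and in Theorem \ref{thm:many} the pieces are exactly its ergodic components.

Several questions remain open. Our proof locates the threshold only to first order and gives no useful bound on its width, so it does not say how large $n$ must be for the jump to be visible. Is the width $O(n)$? The upper bounds concern representation and say nothing about whether gradient descent finds the optimal model. Finally, the proof uses the fact that the hidden state takes finitely many values. It would be interesting to know whether a similar threshold holds when the permutations are replaced by dense orthogonal matrices acting on a continuous state.

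\begin{thebibliography}{99}

\bibitem[Allen-Zhu and Li(2024)]{allenzhu}
Z.~Allen-Zhu and Y.~Li. Physics of language models: Part 3.3, knowledge capacity scaling laws. arXiv:2404.05405, 2024.

\bibitem[Arora and Goyal(2023)]{arora}
S.~Arora and A.~Goyal. A theory for emergence of complex skills in language models. arXiv:2307.15936, 2023.

\bibitem[Bordenave and Collins(2019)]{bc}
C.~Bordenave and B.~Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. \emph{Annals of Mathematics}, 190, 2019. arXiv:1801.00876.

\bibitem[Ergen(2026)]{ergen}
M.~Ergen. Finite-bit predictive capacity for sequential models. arXiv:2612.19128, 2026.

\bibitem[Freund et~al.(1997)]{freund}
Y.~Freund, M.~Kearns, D.~Ron, R.~Rubinfeld, R.~Schapire, and L.~Sellie. Efficient learning of typical finite automata from random walks. \emph{Information and Computation}, 138, 1997.

\bibitem[Gennaro and Trevisan(2000)]{gennaro}
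R.~Gennaro and L.~Trevisan. Lower bounds on the efficiency of generic cryptographic constructions. In \emph{FOCS}, 2000.

\bibitem[Giapitzakis et~al.(2025)]{giapitzakis}
G.~Giapitzakis, K.~Fountoulakis, E.~Nichani, and J.~D. Lee. On the statistical query complexity of learning semiautomata: a random walk approach. arXiv:2510.04115, 2025.

\bibitem[Gu and Dao(2023)]{mamba}
A.~Gu and T.~Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.

\bibitem[Haagerup(1979)]{haagerup}
U.~Haagerup. An example of a non nuclear $C^*$-algebra, which has the metric approximation property. \emph{Inventiones Mathematicae}, 50, 1979.

\bibitem[Han et~al.(2024)]{han}
Y.~Han, T.~Jiang, and Y.~Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454, 2024.

\bibitem[Hutter(2021)]{hutter}
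M.~Hutter. Learning curve theory. arXiv:2102.04074, 2021.

\bibitem[Kaplan et~al.(2020)]{kaplan}
J.~Kaplan et~al. Scaling laws for neural language models. arXiv:2001.08361, 2020.

\bibitem[Merrill et~al.(2024)]{merrill}
W.~Merrill, J.~Petty, and A.~Sabharwal. The illusion of state in state-space models. In \emph{ICML}, 2024.

\bibitem[Michaud et~al.(2023)]{michaud}
E.~Michaud, Z.~Liu, U.~Girit, and M.~Tegmark. The quantization model of neural scaling. In \emph{NeurIPS}, 2023.

\bibitem[Montanari(2008)]{montanari}
A.~Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19, 2008.

\bibitem[Niles-Weed and Zadik(2020)]{nilesweed}
J.~Niles-Weed and I.~Zadik. The all-or-nothing phenomenon in sparse tensor PCA. In \emph{NeurIPS}, 2020.

\bibitem[Park and Tu(2026)]{park}
S.~Park and S.~Tu. Short-context prediction in continuous-state dynamical systems. arXiv:2612.21956, 2026.

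\bibitem[Raghavendra and Tan(2012)]{raghavendra}
P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

\bibitem[Ravfogel et~al.(2026)]{ravfogel}
S.~Ravfogel, G.~Yehudai, J.~Bruna, and A.~Bietti. Geometric factual recall in transformers. arXiv:2605.12426, 2026.

\bibitem[Reeves et~al.(2019)]{reeves}
G.~Reeves, J.~Xu, and I.~Zadik. The all-or-nothing phenomenon in sparse linear regression. In \emph{COLT}, 2019.

\bibitem[Schaeffer et~al.(2023)]{schaeffer}
R.~Schaeffer, B.~Miranda, and S.~Koyejo. Are emergent abilities of large language models a mirage? In \emph{NeurIPS}, 2023.

\bibitem[Sharan et~al.(2018)]{sharan}
V.~Sharan, S.~Kakade, P.~Liang, and G.~Valiant. Prediction with a short memory. In \emph{STOC}, 2018.

\bibitem[Wei et~al.(2022)]{wei}
J.~Wei et~al. Emergent abilities of large language models. \emph{Transactions on Machine Learning Research}, 2022.

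\bibitem[Ziemann et~al.(2024)]{zmp}
I.~Ziemann, N.~Matni, and G.~J. Pappas. State space models, emergence, and ergodicity: How many parameters are needed for stable predictions? arXiv:2409.13421, 2024.

\end{thebibliography}

\appendix

\section{Auxiliary Lemmata}

\begin{lemma}\label{lem:typical}
For every fixed $\alpha\in(0,1)$, a uniformly random machine is $\alpha$-typical with probability tending to one.
\end{lemma}

\begin{proof}
\emph{(T1).} A state that is not tree-like is fixed by one of $2^{O(m)}$ nonempty reduced words of length at most $2m$ in the permutations and their inverses. Follow one such word from a given state, exposing the permutations as needed. Until a state repeats, each step uses an unexposed entry and is uniform over at least $n-2m$ states. A repetition therefore has probability at most $(2m)^2/(n-2m)$. The expected number of states that are not tree-like is thus $2^{O(m)}=o(s_n)$, and Markov's inequality applies.

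\emph{(T2).} We use two published results. By \citet[Theorem 3]{bc}, for every fixed polynomial in $k$ independent uniform permutation matrices and their inverses, the operator norm on $\mathbf 1^\perp$ converges in probability to the norm of the same polynomial in the left regular representation of the free group on $k$ generators. By the inequality of \citet{haagerup}, convolution with a function $\varphi$ supported on reduced words of length $t$ has norm at most $(t+1)\|\varphi\|_2$ in that representation. For $\bar A^{10}$, the function $\varphi$ is uniform on $k^{10}$ words, so the limit is at most $11k^{-5}<1/2$. Since $\|\bar A\|\leq1$, (T2) follows.

\emph{(T3).} Condition on permutations that satisfy (T1), so that only the labels are random. Let $j=\lfloor5\eta m\rfloor\leq m/2$. Fix $\Lambda$ with $\nu^m(\Lambda)\leq2^{-\alpha m}$, and let $\Lambda'$ be the set of suffixes of length $m-j$ of its elements. Then $\nu^{m-j}(\Lambda')\leq2^{\kappa j-\alpha m}\leq2^{-\alpha m/2}$, and
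\[
\sfP^m_{M,x}(\Lambda)\leq k^{-j}\sum_{|u|=j}\sfP^{m-j}_{M,xu}(\Lambda').
\]
Suppose that $x$ is tree-like. The summands depend on the labels of disjoint subtrees, so they are independent. They lie in $[0,1]$. They have mean $\nu^{m-j}(\Lambda')$, because the labels along each path are independent and uniform. For large $n$ we have $2^{-\alpha m/2}+k^{-j/4}<2^{-\eta m}$, so Hoeffding's inequality gives
\[
\Pp\bigl(\sfP^m_{M,x}(\Lambda)\geq2^{-\eta m}\bigr)\leq\exp(-2k^{j/2})\leq n^{-2}.
\]
Call $x$ \emph{heavy} for $\Lambda$ if this event occurs. These events are independent for states whose balls $\{xu:|u|\leq m\}$ are pairwise disjoint.

Let $N_0=|\sfZ|^m$. There are at most $2^{N_0}$ sets $\Lambda$. The probability that one of them has $N_0$ heavy tree-like states with pairwise disjoint balls is at most $2^{N_0}n^{N_0}n^{-2N_0}=o(1)$. Each ball meets the balls of at most $k^{2m+2}$ states. By greedy selection, outside this event every $\Lambda$ has at most $k^{2m+2}N_0\leq s_n$ heavy tree-like states. Adding the states that are not tree-like gives (T3).
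\end{proof}

\begin{lemma}\label{lem:density}
Uniformly over machines $M$ that satisfy (T2) and over $h\leq n\log^2n$,
\begin{equation}
\sfP_M^h\left(\log\frac{\sfP^h_M(Z_{1:h})}{\nu^h(Z_{1:h})}>\Delta_h(M)+n\right)=o(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $b=\lceil\sqrt n\rceil$. Cut $Z_{1:h}$ into $j=\lfloor h/b\rfloor$ blocks of length $b$ and a shorter remainder. Given the earlier tokens, the law of a block is a mixture of the laws $\sfP^b_{M,x}$, each of which is at most $n\sfP^b_M$. Let $W_l\in[0,\kappa b]$ be the positive part of $\log(\sfP^b_M/\nu^b)$, evaluated at block $l$. Then
\[
\log\frac{\sfP^h_M(Z_{1:h})}{\nu^h(Z_{1:h})}\leq\sum_{l=1}^jW_l+j\log n+\kappa b=\sum_{l=1}^jW_l+o(n).
\]
Since $u\log(1/u)\leq1$ on $(0,1]$, the negative part of $\log(\sfP^b_M/\nu^b)$ has mean at most one. Hence $\E W_l\leq\Delta_b+1$. Stationarity and subadditivity of entropy give $j\Delta_b\leq\Delta_{jb}\leq\Delta_h$. It follows that $\E\sum_lW_l\leq\Delta_h+o(n)$.

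By (T2), $|\mathrm{Cov}(W_l,W_{l'})|\leq(\kappa b)^22^{-\lfloor b/10\rfloor}$ whenever $|l-l'|\geq2$. The variance of the sum is therefore $O(jb^2)=O(n^{3/2}\log^2n)=o(n^2)$. Chebyshev's inequality completes the proof.
\end{proof}

\end{document}
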